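# On Embedding Methods for Symmetric Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson proved that a typical subset of $\{-1,1\}^n$ with about $n$ elements is a Lipschitz image of a kernel class only if the Lipschitz constant is at least of order $\sqrt n$. We ask whether this remains true for problems with a symmetry, and show that it does not. If the $n$ points form a Boolean cube, then every class of $O(n)$ concepts that is closed under negation of variables is represented with constant $O(n^{0.494})$. For most such classes the margin achieves no gain, and neither does any kernel that respects the symmetry.

## 1 Introduction

This article studies how the symmetries of a classification problem affect the cost of representing it in a Hilbert space. A problem on $n$ points is a set $A\subset\{-1,1\}^n$. If $|A|=N$, we identify $A$ with the $N\times n$ sign matrix whose rows are its elements. We use the notion of representation from [14], with the unit ball $B_{\ell_2}$ as the base class.

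**Definition 1.** *Let $1/2<\delta\le1$. An $N\times n$ sign matrix $\sigma$ is $(L,\delta)$ weakly represented if there are $h_a,x_b\in B_{\ell_2}$ and an $L$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that, in each row $a$, the equality $\phi(\langle h_a,x_b\rangle)=\sigma_{ab}$ holds for at least $\delta n$ columns $b$. We call $(\langle h_a,x_b\rangle)_{a,b}$ the kernel and $\phi$ the link. If $\delta=1$, we say that $\sigma$ is represented with constant $L$.*

A representation with margin $\gamma$ uses a monotone link with $L=1/\gamma$. Every problem has margin $1/\sqrt n$, and Mendelson showed that other links are usually no better. By [14, Theorem 3], if $n\ge n_0(\delta)$ and $N\ge C(\delta)n$, then all but an exponentially small fraction of the sets with $N$ elements have no $(c(\delta)\sqrt n,\delta)$ weak representation.

The closing remarks of [14] suggest that natural problems escape this conclusion because they have symmetries. To test the suggestion, one should impose a symmetry and nothing else. Recall that a group acts *freely* if no element other than the identity has a fixed point. A set $A$ is *$G$-invariant* if it is closed under the permutations of coordinates given by $G$.

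**Question 1.** *Let $G$ act freely on $\{1,\dots,n\}$. Can $G$-invariance alone guarantee that a set $A\subset\{-1,1\}^n$ with $O(n)$ elements is represented with constant $o(\sqrt n)$?*

An orbit of $G$ has at most $n$ elements, so the assumption places no restriction on an individual concept. The basic example has $n=2^k$ and consists of the translates of an arbitrary function $f:\mathbb F_2^k\to\{-1,1\}$,
$$A_f=\{f(\cdot+y):y\in\mathbb F_2^k\}.$$

Earlier work on such representations is mostly negative. Ben-David, Eiron and Simon [6] and Linial, Mendelson, Schechtman and Shraibman [12] bounded the margin of typical problems. General links were treated in [13, 14], and Ashlagi, Livni, Moran and Waknine [3] recently found limitations of margin embeddings into Banach spaces.

It is easy to find special problems for which a link helps. The Walsh–Hadamard matrix, for instance, is the parity of an inner product of length $\log_2 n$. We know of no earlier bound below the order $\sqrt n$ that holds for all the sets $A_f$, or for most of them.

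Our main result answers Question 1 in the affirmative, with a gain that is a power of $|G|$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $G\cong\mathbb F_2^k$ acts freely on $\{1,\dots,n\}$, then every $G$-invariant set $A\subset\{-1,1\}^n$ with $N$ elements is represented with constant*
$$L\le C\,|G|^{-0.006}\sqrt{n+N}.$$
*The link depends only on $k$, $n$ and $N$.*

The second result, which holds for every finite group, bounds the possible gain for a typical invariant problem.

**Definition 2.** *Let $G$ act freely on the rows and on the columns of an $n\times n$ array. A matrix is $G$-invariant if it is constant on the orbits of $G$ on the entries. The random $G$-invariant sign matrix has independent uniform signs on these orbits.*

The rows of such a matrix form a $G$-invariant subset of $\{-1,1\}^n$.

**Theorem 2.** *For every $1/2<\delta\le1$ there are $c(\delta)>0$ and $n_0(\delta)$ with the following property. Let $n\ge n_0(\delta)$, let $G$ be as in Definition 2, and let $K$ be a subgroup of index $u$. With probability at least $1-\exp(-c(\delta)n)$, every $(L,\delta)$ weak representation of the random $G$-invariant sign matrix by a $K$-invariant kernel satisfies*
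$$L\ge c(\delta)\,u^{-1/4}\sqrt n .$$

When $K$ is trivial there is no restriction on the kernel. Hence, for $G=\mathbb F_2^k$, the typical gain lies between two fixed powers of $|G|$. When $K=G$ there is no gain, so a representation can profit from the symmetry only by breaking it. For the basic example we obtain

**Corollary 1.** *Let $n=2^k$ be sufficiently large.*

1. *For every $f$, the set $A_f$ is represented with constant $Cn^{0.494}$.*
2. *For all but an $\exp(-cn)$ fraction of the functions $f$, every representation of $A_f$ has $L\ge cn^{1/4}$. If in addition the link is monotone, or the kernel depends only on $x+y$, then $L\ge c\sqrt n$.*

The proof of Theorem 1 starts from a known observation: each monomial of $P(x+y)$ has at most half of its degree in $x$, or at most half in $y$. It was used for communication protocols in [4, 2], and it is the basis of the Croot–Lev–Pach lemma [8]. Dvir and Edelman [9] deduced from it that the matrices $f(x+y)$ are close to matrices of low rank; see [10] for other abelian groups.

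Rank estimates do not answer Question 1. A factorization of rank $d$ over $\mathbb F_2$ gives a Lipschitz constant of order $d$, and halving the degree gives only $d\approx n^{0.811}$. Moreover, a typical $A_f$ contains a uniformly random submatrix of side about $\sqrt n$, so its rank is at least of that order.

The new step is to replace the low rank factorization by a sparse one. We write the polynomial as a sum of few terms, each of which ignores many variables. A periodic link then allows us to reduce each term separately to a small integer.

Theorem 1 is proved in Section 2, and Theorem 2 and Corollary 1 in Section 3.

Throughout, $c$ and $C$ are positive absolute constants that may change from one occurrence to the next. Dependence on a parameter is shown in parentheses. For a real matrix $M$, put
$$\gamma_2(M)=\min\Big\{\max_a\|v_a\|_2\,\max_b\|w_b\|_2\ :\ M_{ab}=\langle v_a,w_b\rangle\Big\}.$$
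This is a norm (see [12]), and the kernels of Definition 1 are exactly the matrices with $\gamma_2(M)\le1$. For $z\in\mathbb F_2^j$ we regard the coordinates as the integers $0$ and $1$, and write $|z|=\sum_i z_i$ and $z^S=\prod_{i\in S}z_i$.

## 2 Proof of Theorem 1

We first express an arbitrary Boolean function of $j$ variables, without errors, through a polynomial of degree about $j/2$. We then split that polynomial into terms that depend on fewer variables.

### 2.1 Encoding

Fix $k\ge1$. Let $\ell$ be the least integer with $2^\ell>2k$, and put $r=\ell+2$ and $R=2^r$. Thus $R\le16k$.

For $P:\mathbb F_2^j\to\mathbb Z_R$ set $\Delta_hP(z)=P(z+h)-P(z)$. We write $\deg P\le d$ if every product of more than $d$ operators $\Delta_h$ annihilates $P$. This is the degree used for nonclassical polynomials in [15]. The next lemma is standard in that theory, and we include the short proof.

**Lemma 1.** *The following hold for functions with values in $\mathbb Z_R$.*

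1. *Composition with an $\mathbb F_2$-linear map does not increase the degree.*
2. *If $\deg P\le d$, then $P$ is a $\mathbb Z_R$-linear combination of monomials $z^S$ with $|S|\le d$.*
3. *$\deg z^S\le|S|+r-1$.*

**Proof.** The first claim follows from $\Delta_h(P\circ\pi)=(\Delta_{\pi h}P)\circ\pi$.

Write $\Delta_i=\Delta_{e_i}$. The coefficient of $z^S$ in the multilinear expansion of $P$ is $(\prod_{i\in S}\Delta_i)P(0)$, which gives the second claim.

For the third, note that $\Delta_h=\prod_{i:h_i=1}(1+\Delta_i)-1$. It is therefore enough to show that a product of at least $|S|+r$ of the commuting operators $\Delta_i$ annihilates $z^S$. This is clear if some factor has $i\notin S$. Otherwise there are at most $|S|$ distinct factors. Since $\Delta_i^2=-2\Delta_i$, the product is then divisible by $2^r$. ∎

A polynomial whose monomials have size at most $j/2$ can be prescribed on half of the cube. To cover both halves, we store two such polynomials and a selector in different binary digits of one number. Packing of this kind is familiar from circuit complexity [5].

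**Lemma 2.** *There is a function $\psi:\mathbb Z_R\to\{-1,1\}$ with the following property. For every $0\le j\le k$ and every $f:\mathbb F_2^j\to\{-1,1\}$ there is $P:\mathbb F_2^j\to\mathbb Z_R$ such that $f=\psi\circ P$ and $\deg P\le j/2+r$.*

**Proof.** Write an element of $\mathbb Z_R$ as $w+2^\ell b_0+2^{\ell+1}b_1$, where $0\le w<2^\ell$ and $b_0,b_1\in\{0,1\}$. Let $\psi$ equal $(-1)^{b_0}$ if $w\le k$, and $(-1)^{b_1}$ otherwise.

Put $h=\lfloor j/2\rfloor$. Any integer-valued function agrees on $\{|z|\le h\}$ with an integer polynomial whose monomials have size at most $h$: delete the larger monomials from its multilinear expansion. Replacing $z_i$ by $1-z_i$ gives the same statement for $\{|z|>h\}$, because a point of that set has at most $j-h-1\le h$ zero coordinates.

Write $f=(-1)^e$, where $e$ takes values in $\{0,1\}$. Choose two such polynomials, first $P_0$ and then $P_1$, with
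$$P_0=e\ \text{ on }\{|z|\le h\},\qquad P_1=e-\lfloor P_0/2\rfloor\ \text{ on }\{|z|>h\},$$
and set
$$P(z)=(|z|+k-h)+2^\ell\big(P_0(z)+2P_1(z)\big)\pmod R .$$

Since $0\le|z|+k-h\le2k$, the digits of $P(z)$ are
$$w=|z|+k-h,\qquad b_0\equiv P_0(z),\qquad b_1\equiv\lfloor P_0(z)/2\rfloor+P_1(z)\pmod 2 .$$
We have $w\le k$ exactly when $|z|\le h$, so $\psi\circ P=f$. All monomials of $P$ have size at most $j/2+1$, and Lemma 1 gives the bound on the degree. ∎

### 2.2 Omitting Variables

Assume now that $k$ is large enough that $r\le k/8$. Set
$$q=\lfloor k/8\rfloor,\qquad \rho=\prod_{i=0}^{q-1}\frac{k-i}{3k/4-r-i},\qquad s=\lceil k\rho\rceil .$$

A monomial of size $k/4$ omits a random variable with probability $3/4$. If we sort such monomials into groups that omit prescribed variables, each omitted variable therefore multiplies the number of groups by roughly $4/3$. It also divides our bound for the $\gamma_2$ norm of a group by $\sqrt2$. The theorem rests on the inequality $4/3<\sqrt2$.

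The next lemma makes this precise. Random coverings of this type are also used for the disjointness matrix; see [7].

**Lemma 3.** *With this notation, the following hold.*

1. *There is a family $\mathcal B$ of at most $s$ subsets of $\{1,\dots,k\}$, each of size $q$, such that every $S\subset\{1,\dots,k\}$ with $|S|\le k/4+r$ is disjoint from a member of $\mathcal B$.*
2. *For $k/2<j\le k$ there is a family $\mathcal B_j$ of at most $s$ subsets of $\{1,\dots,j\}$, each of size $q$, such that every $T\subset\{1,\dots,j\}$ with $|T|\le j/2-k/4$ is disjoint from a member of $\mathcal B_j$.*
3. *$s\,2^{-q/2}\le Ck^2(14/15)^{k/16}$.*

**Proof.** A uniformly random $q$-subset of $\{1,\dots,k\}$ avoids a given $S$ as in the first claim with probability at least $1/\rho$. In the second claim the corresponding probability is at least
$$\prod_{i=0}^{q-1}\frac{j/2+k/4-i}{j-i}.$$
Each factor decreases in $j$, because $i<k/2$. Comparing with $j=k$ shows that this product is also at least $1/\rho$.

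In either case, choose $s$ subsets independently. The probability that some admissible set meets all of them is at most $2^k(1-1/\rho)^s\le(2/e)^k<1$. This proves the first two claims.

For the third, note that $3k/4-r-i\ge k/2$ for $i<q$. Hence
$$\rho\le\Big(1+\frac{2r}{k}\Big)^{q}\exp\Big(\sum_{i=0}^{q-1}F(i/k)\Big),\qquad F(t)=\log\frac{1-t}{3/4-t}.$$
The first factor is at most $e^{r/4}\le R$. The function $F$ is positive, increasing and convex on $[0,1/8]$, so
$$\sum_{i=0}^{q-1}F(i/k)\le k\int_0^{1/8}F(t)\,dt\le\frac k{16}\Big(\log\frac43+\log\frac75\Big)=\frac k{16}\log\frac{28}{15}.$$
Thus $s\le Ck^2(28/15)^{k/16}$. Finally, $2^{-q/2}\le\sqrt2\cdot2^{-k/16}$. ∎

**Theorem 3.** *For every $k$ there is a periodic function $\psi:\mathbb Z\to\{-1,1\}$ with the following property. Let $G=\mathbb F_2^k$ act on the rows, and act freely on the columns, of an $N\times n$ sign matrix $\sigma$. Suppose that $\sigma_{ga,gb}=\sigma_{ab}$ for all $g,a,b$. Then there is an integer matrix $M$ such that*
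$$\psi(M_{ab})=\sigma_{ab}\ \text{ for all }a,b,\qquad \gamma_2(M)\le C\,2^{-0.006k}\sqrt{n+N}.$$

**Proof.** For bounded $k$, take $M=\sigma$, which has $\gamma_2(M)\le\sqrt n$, and any periodic $\psi$ that fixes $1$ and $-1$. We may therefore assume that $r\le k/8$. Let $\psi$ be the function of Lemma 2, extended periodically to $\mathbb Z$.

Label the columns by pairs $(i,x)$, where $1\le i\le n/2^k$ and $x\in\mathbb F_2^k$, so that $G$ acts by translating $x$.

Consider an orbit $O$ of rows, of size $2^j$, and fix $a_O\in O$. Let $\pi:\mathbb F_2^k\to\mathbb F_2^j$ be a linear surjection whose kernel is the stabilizer of $a_O$. Label the row $ga_O$ by $(O,y)$, where $y=\pi g$. By invariance, there are functions $f_{O,i}:\mathbb F_2^j\to\{-1,1\}$ such that
$$\sigma_{(O,y),(i,x)}=f_{O,i}(\pi x+y).$$

Let $P_{O,i}$ encode $f_{O,i}$ as in Lemma 2. The map $(x,y)\mapsto\pi x+y$ is linear, so Lemma 1 gives an expansion over $\mathbb Z_R$,
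$$P_{O,i}(\pi x+y)=\sum_{|S|+|T|\le j/2+r}c_{S,T}\,x^Sy^T .$$

If a term has $|S|\le k/4+r$, assign it to one set $B\in\mathcal B$ that is disjoint from $S$. Every other term has $|T|<j/2-k/4$, which forces $j>k/2$. Assign it to one set $B\in\mathcal B_j$ that is disjoint from $T$. For $j\le k/2$, put $\mathcal B_j=\emptyset$.

Add the terms assigned to each $B$, and represent each value of the sum by an integer in $\{0,\dots,R-1\}$. This gives functions $U_B$ and $V_B$ with values in that set such that
$$P_{O,i}(\pi x+y)\equiv\sum_{B\in\mathcal B}U_B(O,y;\,i,x_{B^c})+\sum_{B\in\mathcal B_j}V_B(O,y_{B^c};\,i,x)\pmod R. \tag{2.1}$$
Here $x_{B^c}$ and $y_{B^c}$ are obtained by deleting the coordinates in $B$.

Let $M'$ and $M''$ be the matrices given by the two sums in (2.1), now computed in $\mathbb Z$, and put $M=M'+M''$. Then $\psi(M_{ab})=\sigma_{ab}$ for all $a,b$.

To factor $M'$, take a Euclidean space with one coordinate for each triple $(B,i,\xi)$, where $B\in\mathcal B$ and $\xi\in\mathbb F_2^{B^c}$. Its dimension is at most $sn2^{-q}$.

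- Send the column $(i,x)$ to $\sum_{B\in\mathcal B}e_{(B,i,x_{B^c})}$. This vector has norm at most $\sqrt s$.
- Send the row $(O,y)$ to the vector with coordinates $U_B(O,y;i,\xi)$. This vector has norm at most $R\sqrt{sn2^{-q}}$.

The inner products are the entries of $M'$, so
$$\gamma_2(M')\le Rs\,2^{-q/2}\sqrt n .$$

To factor $M''$, use one coordinate for each triple $(O,B,\eta)$, where $|O|=2^j$, $B\in\mathcal B_j$ and $\eta\in\mathbb F_2^{\{1,\dots,j\}\setminus B}$. There are at most $\sum_Os|O|2^{-q}=sN2^{-q}$ such triples. Send the row $(O,y)$ to $\sum_{B\in\mathcal B_j}e_{(O,B,y_{B^c})}$, and the column $(i,x)$ to the vector with coordinates $V_B(O,\eta;i,x)$. As before,
$$\gamma_2(M'')\le Rs\,2^{-q/2}\sqrt N .$$

By Lemma 3,
$$\gamma_2(M)\le Ck^3(14/15)^{k/16}\sqrt{n+N}.$$
Since $\frac1{16}\log_2(15/14)>0.0062$, the theorem follows. ∎

**Proof of Theorem 1.** Apply Theorem 3 to the matrix of $A$, and let $\Lambda$ be the stated upper bound for $\gamma_2(M)$. Then $M/\Lambda$ is a kernel. Extend $\psi$ to a $2$-Lipschitz function on $\mathbb R$ by linear interpolation. The link $\phi(t)=\psi(\Lambda t)$ represents $A$ with constant $2\Lambda$. ∎

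## 3 Typical Invariant Problems

The proof of Theorem 2 follows the covering strategy of [13, 14]. We need an entropy estimate that accounts for the invariance of the kernel. We then pass to a submatrix on which the remaining symmetry is almost invisible.

Let a group $K$ act freely on the rows and on the columns of an $m\times m$ array. The number of its orbits on the entries is $D=m^2/|K|\ge m$. Let $\mathcal M$ be the set of $K$-invariant matrices with $\gamma_2(M)\le1$. We write $\|\cdot\|_{S_p}$ for the Schatten norms, and put $\|M\|=\|M\|_{S_2}/m$.

We use Sudakov's minoration [11] in the following form. If $Z_1,\dots,Z_J$ are centered and jointly gaussian, and $\mathbb E(Z_i-Z_{i'})^2\ge\alpha^2$ whenever $i\ne i'$, then $\alpha\sqrt{\log J}\le C\,\mathbb E\max_iZ_i$.

**Lemma 4.** *For $0<\varepsilon\le1$, the set $\mathcal M$ contains an $\varepsilon$-net, with respect to $\|\cdot\|$, of cardinality at most $\exp\big(CD/(\varepsilon\sqrt m)\big)$.*

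**Proof.** Let $\Gamma$ be the $K$-invariant matrix with independent standard gaussian values on the orbits. Then
$$\mathbb E\|\Gamma\|_{S_4}^4=\sum_{a,a',b,b'}\mathbb E\,\Gamma_{ab}\Gamma_{a'b}\Gamma_{ab'}\Gamma_{a'b'}\le3m^3 .$$
Indeed, Wick's formula pairs $\Gamma_{ab}$ with one of the other three factors, and the two paired entries must lie in one orbit. By freeness, this forces $a'=a$ in the first case and $b'=b$ in the second. In the third case it determines $b'$ from $a,b,a'$.

Every $M\in\mathcal M$ is a product of two matrices of Hilbert–Schmidt norm at most $\sqrt m$, so $\|M\|_{S_1}\le m$. If $M,M_0\in\mathcal M$ and $\|M-M_0\|\le t$, Hölder's inequality gives
$$\|M-M_0\|_{S_{4/3}}\le\|M-M_0\|_{S_1}^{1/2}\|M-M_0\|_{S_2}^{1/2}\le m\sqrt{2t}.$$
Consequently, for fixed $M_0$,
$$\mathbb E\sup\big\{\langle\Gamma,M-M_0\rangle: M\in\mathcal M,\ \|M-M_0\|\le t\big\}\le Cm^{7/4}\sqrt t .$$

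For a $K$-invariant matrix $T$ we have $\mathbb E\langle\Gamma,T\rangle^2=|K|m^2\|T\|^2$. By Sudakov's minoration, a $t/2$-separated subset of this ball of radius $t$ has cardinality at most
$$\exp\Big(\frac{Cm^{3/2}}{|K|t}\Big)=\exp\Big(\frac{CD}{t\sqrt m}\Big).$$
The ball is therefore covered by that many balls of radius $t/2$ with centers in $\mathcal M$.

Start from the ball of radius $1$ about $0$, which contains $\mathcal M$, and halve the radius until it is at most $\varepsilon$. The exponents form a geometric series, which gives the claim. ∎

The discretization of the link in the next lemma is that of [14, Section 2.1].

**Lemma 5.** *For $0<\theta\le1/2$ there are $c(\theta)>0$ and $m_0(\theta)$ with the following property. Let $m\ge m_0(\theta)$, and let $\sigma$ be the random $K$-invariant sign matrix. With probability at least $1-\exp(-\theta^2D/4)$, there are no $M\in\mathcal M$ and $c(\theta)\sqrt m$-Lipschitz function $\phi$ such that $\phi(M_{ab})=\sigma_{ab}$ on at least $(1/2+\theta)m^2$ entries.*

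**Proof.** Put $L=c(\theta)\sqrt m$. By the choice of $m_0(\theta)$ we may assume that $L\ge1$. Partition $[-1,1]$ into $\lceil2L\rceil$ intervals of length at most $1/L$. Given $\phi$, let $\phi'$ be constant on each interval and equal to the sign of $\phi$ at its midpoint, with $\operatorname{sign}0=1$. There are at most $2^{\lceil2L\rceil}$ such functions. If $t,t'\in[-1,1]$, $\phi(t)\in\{-1,1\}$ and $|t-t'|<1/(2L)$, then $\phi'(t')=\phi(t)$.

Take the net of Lemma 4 with $\varepsilon=\sqrt{\theta/2}/(2L)$. Suppose that $M$ and $\phi$ as in the statement exist, and let $M'$ be a net point within $\varepsilon$ of $M$. At most a $\theta/2$ fraction of the entries satisfy $|M_{ab}-M'_{ab}|\ge1/(2L)$. Hence the $K$-invariant sign matrix $\phi'(M')$ agrees with $\sigma$ on at least $(1/2+\theta/2)D$ orbits.

For a fixed pair $(\phi',M')$, Hoeffding's inequality bounds the probability of this event by $\exp(-\theta^2D/2)$. Since $D\ge m$, the number of pairs is at most $\exp(C(\theta)DL/\sqrt m)$. This is at most $\exp(\theta^2D/4)$ when $c(\theta)$ is small enough. ∎

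**Proof of Theorem 2.** Put $\theta=(\delta-1/2)/2$ and $\eta=\sqrt\theta/2$. The rows split into $\nu=n/|K|\ge u$ orbits of $K$, and so do the columns. Set $\nu_0=\lceil\eta\nu/\sqrt u\,\rceil$.

A *window* is a submatrix formed by $\nu_0$ of these row orbits and $\nu_0$ of these column orbits. Its side $m$, and the number $D$ of $K$-orbits of its entries, satisfy
$$m=\nu_0|K|\ge\frac{\eta n}{\sqrt u}\ge\eta\sqrt n,\qquad D=\nu_0^2|K|\ge\frac{\eta^2n^2}{|G|}\ge\eta^2n .$$

Call an entry of a window *isolated* if its $G$-orbit meets the window only in its $K$-orbit. In a fixed window, distinct $K$-orbits of isolated entries carry independent signs. We may therefore apply Lemma 5 after placing fresh independent signs on the other $K$-orbits.

The number of windows is at most $\nu^{2\nu_0}\le\exp(2\sqrt D\log n)$. For $n\ge n_0(\delta)$ this is at most $\exp(\theta^2D/8)$. Thus, with probability at least $1-\exp(-\theta^2\eta^2n/8)$, the following holds:

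> $(*)$ In no window does a $K$-invariant kernel with a $c(\theta)\sqrt m$-Lipschitz link reproduce $(1/2+\theta)m^2$ or more isolated entries.

Assume $(*)$, and consider an $(L,\delta)$ weak representation with a $K$-invariant kernel. Choose a window uniformly at random, and condition on its containing a given entry $(a,b)$.

The $G$-orbit of $(a,b)$ contains $u-1$ other $K$-orbits. By freeness, each of them uses a row orbit different from $Ka$ and a column orbit different from $Kb$. If $u=1$, the entry is always isolated. If $u\ge2$, the conditional probability that it is not isolated is at most
$$(u-1)\Big(\frac{\nu_0-1}{\nu-1}\Big)^2\le4\eta^2=\theta .$$

The expected number of isolated entries that are reproduced correctly is therefore at least $\delta(1-\theta)m^2\ge(1/2+\theta)m^2$. Some window attains this number, and $(*)$ implies
$$L>c(\theta)\sqrt m\ge c(\theta)\sqrt\eta\;u^{-1/4}\sqrt n .\qquad∎$$

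**Proof of Corollary 1.** The first claim is Theorem 1 with $|G|=n$ and $N\le n$.

For a uniformly random $f$, the matrix $(f(x+y))$ is the random $\mathbb F_2^k$-invariant sign matrix. Theorem 2 with $K$ trivial gives $L\ge cn^{1/4}$. With $K=G$ it gives $L\ge c\sqrt n$ for kernels that depend only on $x+y$.

Finally, suppose that the link is monotone, so that $\{\phi=1\}$ and $\{\phi=-1\}$ are intervals. Average the kernel over $G$. Since $\gamma_2$ is a norm that is unchanged by permuting rows and columns, the average is an invariant kernel. Each of its entries stays in the correct interval, so the previous case applies. ∎

Averaging of this kind is a standard way of making Hilbertian embeddings equivariant [1]. For general links its cost is a power of the amount of symmetry restored.

**Corollary 2.** *In Definition 2, let $G\cong\mathbb F_2^k$ and let $n$ be sufficiently large. Let $K$ be a subgroup of index $u$. Denote by $L_K$ the infimum of the constants with which the random $G$-invariant sign matrix is represented by a $K$-invariant kernel. With probability at least $1-\exp(-cn)$,*
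$$c\,u^{-1/4}\le\frac{L_K}{\sqrt n}\le C\,u^{-0.006}.$$

**Proof.** The lower bound is Theorem 2. For the upper bound, write $G=K\times G'$, where $|G'|=u$. Choose a base point in each $G$-orbit of rows and of columns, and use the $K$-translates of these points as the base points of the $G'$-orbits.

Apply the construction of Theorem 3 to $G'$. The action on the rows is free, so we may take $\pi$ to be the identity. Make the same choices in any two blocks that have the same function $f_{O,i}$. The group $K$ permutes the blocks, preserves the coordinates $x$ and $y$, and preserves these functions. Hence $M$ is $K$-invariant, and we conclude as in the proof of Theorem 1. ∎

## 4 Concluding Remarks

We have not determined the optimal exponent. For the worst set $A_f$, and for a typical one, it lies between $1/4$ and $0.494$. The constant in Theorem 1 is also large, so the result concerns what representations can achieve and does not give a practical method.

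Theorem 1 applies to any freely acting group through its largest subgroup of the form $\mathbb F_2^k$. For example, it gives a gain that is a fixed power of $|G|$ for $\mathbb Z_4^k$ and for $SL_2(\mathbb F_{2^k})$. The identity $\Delta_i^2=-2\Delta_i$ is essential to the proof, and we do not know whether every circulant sign matrix is represented with constant $o(\sqrt n)$.

The results of [12, 14] show that the margin and a general Lipschitz link have the same power on a typical problem. Corollary 1 shows that they have different power on a typical symmetric problem. The symmetry can be exploited without changing the base class, but only with an oscillating link and a kernel that does not share the symmetry.

## References

1. I. Aharoni, B. Maurey, B.S. Mityagin, Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces, Israel Journal of Mathematics 52, 251–265, 1985.
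2. A. Ambainis, S.V. Lokam, Improved upper bounds on the simultaneous messages complexity of the generalized addressing function, in *Proceedings of LATIN 2000*, LNCS 1776, Springer, 2000.
3. Y. Ashlagi, R. Livni, S. Moran, T. Waknine, Margin in abstract spaces, arXiv:2603.07221, 2026.
4. L. Babai, A. Gál, P.G. Kimmel, S.V. Lokam, Communication complexity of simultaneous messages, SIAM Journal on Computing 33(1), 137–166, 2003.
5. R. Beigel, J. Tarui, On ACC, Computational Complexity 4, 350–366, 1994.
6. S. Ben-David, N. Eiron, H.U. Simon, Limitations of learning via embeddings in Euclidean half spaces, Journal of Machine Learning Research 3, 441–461, 2002.
7. D. Chistikov, Sz. Iván, A. Lubiw, J. Shallit, Fractional coverings, greedy coverings, and rectifier networks, in *Proceedings of STACS 2017*.
8. E. Croot, V.F. Lev, P.P. Pach, Progression-free sets in $\mathbb Z_4^n$ are exponentially small, Annals of Mathematics 185(1), 331–337, 2017.
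9. Z. Dvir, B. Edelman, Matrix rigidity and the Croot–Lev–Pach lemma, Theory of Computing 15, 2019; arXiv:1708.01646.
10. Z. Dvir, A. Liu, Fourier and circulant matrices are not rigid, Theory of Computing 16, 2020; arXiv:1902.07334.
11. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
12. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, Combinatorica 27(4), 439–463, 2007.
13. S. Mendelson, Embedding with a Lipschitz function, Random Structures and Algorithms 27(1), 25–45, 2005.
14. S. Mendelson, On the limitations of embedding methods, in *Proceedings of COLT 2005*, LNCS 3559, Springer, 2005.
15. T. Tao, T. Ziegler, The inverse conjecture for the Gowers norm over finite fields in low characteristic, Annals of Combinatorics 16, 121–188, 2012.
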